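# Boosting with Redescending Weights and the Cost of Robustness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rosset showed that, under weak learnability, boosting with a Huberized exponential or logistic loss moves all $n$ margins past the Huberizing point within $O(n^2)$ iterations. Huberizing holds the weights of badly fitted observations constant. We allow these weights to decrease, which makes the loss non-convex and possibly bounded, and we bound the worst-case number of iterations from both sides. If the weight at margin $-x$ behaves like $x^{-a}$, this number is $\Theta(n^{1/s})$ for $0\le a<1$, where $s$ solves an explicit equation. It is $\exp(\Theta(\ln^2 n))$ for $a=1$ and $\exp(n^{\Theta(1)})$ for $a>1$. We also construct a fixed bounded loss which needs only polynomially many iterations.

## 1. INTRODUCTION

Boosting [5] can be read as gradient descent on a loss function, with the slope of the loss supplying the observation weights [8]. A loss is therefore made more robust by reducing the weights of observations with low margins. Rosset [10] caps these weights, which "Huberizes" the loss at a margin $m^*$. His Theorem 3 shows that if every weak learner has weighted error at most $1/2-\lambda$, then the total loss is at most $C(m^*)$ after
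$$\frac{4n^2C(0)}{\lambda^2C(m^*)}$$
iterations, and all margins stay at or above $m^*$ from then on. Arguments in the style of MadaBoost and FilterBoost [2, 1] reduce $n^2$ to $n$, which is the best published order we know of for such weights.

Capping is as far as convexity allows, and there is reason to go further, since convex losses are vulnerable to label noise [7]. Beyond convexity the main known result is negative: Duffy and Helmbold [3] show that the sigmoid loss of [8] does not have the boosting property. In this paper we extend Rosset's theorem to the range between the Huberized and sigmoid losses, and measure how the number of iterations grows across it. In the polynomial regime we obtain the exact order in $n$. The Huberized loss is an endpoint of this regime, where the order is sublinear. The other regimes include bounded losses, for which the total decrease in loss no longer limits the running time, so that different arguments are needed.

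We treat 2-class classification with a fixed step size, as in Algorithm 1 of [10].

## 2. BOOSTING, WEAK LEARNING AND DESCENT

The algorithm takes as input:

- A sample $\{\mathbf x_i,y_i\}_{i=1}^n$ with $y_i\in\{-1,+1\}$.
- A positive continuous weight function $w$, with loss $C(m)=\int_m^\infty w$.
- A step size $\epsilon$, and a weak learner which returns $\{-1,+1\}$-valued classifiers.

ALGORITHM 1. *Fixed-step gradient boosting*

1. *Set $F_0=0$.*
2. *For $t=0,1,\dots$:*

   (a) *Give observation $i$ the weight $w(m_{i,t})$, where $m_{i,t}=y_iF_t(\mathbf x_i)$.*

   (b) *Fit $h_t$ to the weighted data, or to $n$ independent draws from it.*

   (c) *Set $F_{t+1}=F_t+\epsilon h_t$.*

Write $L_t=\sum_iC(m_{i,t})$ and $W_t=\sum_iw(m_{i,t})$. Let $W_t^+$ and $W_t^-$ be the weights of the observations on which $h_t$ is right and wrong. Weak learnability with $0<\lambda<1/2$ means $W_t^-\le(1/2-\lambda)W_t$, or equivalently
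$$W_t^-\le rW_t^+,\qquad r=\frac{1-2\lambda}{1+2\lambda}.\tag{1}$$

Comments:

1. A *run* is an execution in which (1) holds for all $t$. As in [10], nothing else is assumed about the weak learner. We can thus specify a run by listing the misclassified observations in each iteration. Their margins fall by $\epsilon$ and the others rise by $\epsilon$, as in a drifting game [11].
2. We fix $0<\epsilon<\ln(1/r)$ throughout.
3. The letters $A$ and $\kappa$ denote large and small positive constants, which may change from line to line. Unless stated otherwise, these and all implied constants depend only on $w,\lambda,\epsilon$.

We start from the usual descent estimate.

PROPOSITION 1. *If $e^mw(m)$ is nondecreasing, then every run satisfies*
$$L_{t+1}\le L_t-cW_t,\qquad c=\frac{(1-e^{-\epsilon})(1-re^\epsilon)}{1+r}\in(0,1).$$

PROOF. For $u\ge0$ we have $w(m+u)\ge e^{-u}w(m)$ and $w(m-u)\le e^uw(m)$. Integrating over $0\le u\le\epsilon$ gives
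$$L_t-L_{t+1}\ge(1-e^{-\epsilon})(W_t^+-e^\epsilon W_t^-).\tag{2}$$
Now apply (1). □

## 3. BOOSTING WITH REDESCENDING WEIGHTS

### 3.1 Weight functions and their losses

Let $w_0$ be the exponential weight $e^{-m}$ or the logistic weight $1/(1+e^m)$, and fix $m^*\in\mathbb R$. We call a positive continuous $w$ *redescending* if

- $w=w_0$ on $[m^*,\infty)$, and
- $w$ is nondecreasing on $(-\infty,m^*]$.

If $w$ is constant to the left of $m^*$, then $C$ is the Huberized loss of [10], up to an irrelevant factor. Every other choice gives a non-convex loss.

From now on $w$ is redescending. Then $e^mw(m)$ is nondecreasing and $w(m)\le e^{-m}$. Also $w(m)=\Theta(e^{-m})$ on every half-line bounded from the left.

### 3.2 The number of iterations

Let $T(n)$ be the least $T$ such that every run on $n$ observations has $L_T\le C(m^*)$, or $\infty$ if there is none. This is the quantity which Rosset's theorem bounds. Since $L_t$ decreases, all margins are at least $m^*$ for $t\ge T(n)$, and the original weights $w_0$ apply from then on. Adding an observation which is never misclassified preserves (1), so $T(n)$ is nondecreasing.

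PROPOSITION 2. *Let $0<\eta\le1$. If $L_t>\eta\,C(m^*)$, then $W_t\ge\eta\,w(\min(m^*,-\epsilon t))$.*

PROOF. If some margin is at most $m^*$, it lies in $[-\epsilon t,m^*]$ and its weight suffices. Otherwise we use the fact that $C/w$ is nonincreasing on $[m^*,\infty)$, where it equals $1$ or $(1+e^m)\ln(1+e^{-m})$. This gives $W_t\ge L_tw(m^*)/C(m^*)>\eta\,w(m^*)$. □

For the Huberized loss, take $\epsilon=\frac12\ln(1/r)$, so that $c=1-\sqrt{1-4\lambda^2}\ge2\lambda^2$. The two propositions then give the linear bound $T(n)\le nC(0)/(2\lambda^2w(m^*))$. This also holds for line search, which decreases the loss at least as much in each iteration. When $w$ is integrable on the left, the same argument gives no bound for large $n$.

## 4. PROPERTIES OF REDESCENDING LOSS FUNCTIONS

For $0\le a<1$ and $\sigma>0$, define
$$J(\sigma)=\sigma\int_0^1y^{-a}(2-y)^{\sigma+a-1}\,dy.$$
This function is continuous, strictly increasing and unbounded, and $J(1-a)=1$. Hence there is a unique $s>1-a$ with
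$$rJ(s)=1.\tag{3}$$

THEOREM 3. *Let $w$ be redescending, and consider its behavior as $x\to\infty$.*

*(i) If $w(-x)=w_1x^{-a}(1+O(1/x))$, with $w_1>0$ and $0\le a<1$, then*
$$T(n)=\Theta(n^{1/s}).$$

*(ii) If $w(-x)=\Theta(x^{-1}(\ln x)^{-\gamma})$, with $\gamma\ge0$, then*
$$\ln T(n)=\Theta(\ln^2n).$$

*(iii) If $w(-x)=\Theta(x^{-a})$, with $a>1$, then for large $n$*
$$\kappa\,n^{1-1/a}\le\ln T(n)\le A\,n\ln n.$$

*(iv) If $\limsup_{x\to\infty}x^{-1}\ln w(-x)=0$, then $T(n)$ is finite for every $n$. Otherwise, for all sufficiently small $\lambda$, it is infinite for large $n$.*

For the Huberized loss, $a=0$ and $J(\sigma)=2^\sigma-1$, so $s=\log_2(2/(1-2\lambda))>1$. Non-convex losses can also be sublinear: $a=1/2$ and $\lambda=1/3$ give $T(n)=\Theta(n^{2/3})$. The loss is bounded in (iii), and in (ii) when $\gamma>1$.

We prove the upper bounds first and then the lower bounds.

### The polynomial regime

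We add up the constraints (1) with increasing multipliers, and bound the contribution of each observation separately.

PROOF OF THE UPPER BOUND IN (i). Multiplying $w$ by a constant changes neither the runs nor $T(n)$. So assume $w(-\epsilon x)=x^{-a}(1+O(1/x))$. Put $b=s+a-1>0$, choose $b'$ with $\max(0,b-1+a)<b'<b$, and let
$$\mu_t=(t+t_0)^b+(t+t_0)^{b'},$$
where $t_0\ge1$ is a large constant chosen below.

Fix an integer $k_*$ with $\epsilon k_*\le\min(0,m^*)$, and put $u_x=w(\epsilon(k_*-x))$. Then $u_0\ge u_1\ge\cdots$ and $u_x=x^{-a}(1+O(1/x))$. Fix $\zeta\in(r,e^{-\epsilon})$ and define
$$\Phi(k)=\zeta\sum_{j\ge k}w(\epsilon j)\quad(k\ge k_*),\qquad \Phi(k_*-x)=\Phi(k_*)+r\sum_{j=1}^xu_j\quad(x\ge1).$$
Since $w\le e^\epsilon w(\epsilon j)$ on $[\epsilon(j-1),\epsilon j]$, we have $C(\epsilon k)\le A\Phi(k)$ for all $k$.

Consider any path $0=k_0,k_1,\dots$ with steps $\pm1$. Give step $t$ the score $\sigma_t=rw(\epsilon k_t)$ if it goes up, and $\sigma_t=-w(\epsilon k_t)$ if it goes down. We claim that for all $T$,
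$$\sum_{t<T}\mu_t\sigma_t+\mu_T\Phi(k_T)\le\mu_0\Phi(0).\tag{4}$$
We split the path into pieces and show that no piece increases the left side.

*Steps with both ends at or above $k_*$.* For such a step,
$$\sigma_t\le\Phi(k_t)-\Phi(k_{t+1})-\min(\zeta-r,\,1-\zeta e^\epsilon)\,w(\epsilon k_t).$$
Also $\Phi(k_{t+1})\le Aw(\epsilon k_t)$, and $\mu_{t+1}/\mu_t\to1$ uniformly in $t$ as $t_0\to\infty$. For large $t_0$ it follows that $\mu_t\sigma_t+\mu_{t+1}\Phi(k_{t+1})\le\mu_t\Phi(k_t)$.

*Complete excursions below $k_*$.* Suppose the path leaves $k_*$ downward at time $t$ and first returns at time $t+2h$. Call $k_*-k$ the depth. Charging only $u_x$ for a step from depth $x-1$ to depth $x$ can only raise the score.

With this charge, an up-down pair starting at depth $x$ and time $j$ contributes
$$u_x(r\mu_j-\mu_{j+1})\le u_{x+1}(r\mu_j-\mu_{j+1})\le u_{x+1}(r\mu_{j+1}-\mu_j).$$
The last expression is the contribution of a down-up pair. By repeated exchanges, the score is therefore at most that of $h$ steps down followed by $h$ steps up:
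$$S=\sum_{x=1}^hu_x(r\mu_{t+2h-x}-\mu_{t+x-1}).$$
We must show that
$$S+(\mu_{t+2h}-\mu_t)\Phi(k_*)\le0.\tag{5}$$

Let $D=t+t_0+h$ and $z=h/D\in(0,1)$. The second term of (5) is $O(D^b)$. Write $S=S_b+S_{b'}$ according to the two terms of $\mu$. For $q\in\{b,b'\}$,
$$S_q=D^q\left(h^{1-a}I_q(z)+O(\ln 2h)\right),$$
$$I_q(z)=\int_0^1y^{-a}\left[r(1+z(1-y))^q-(1-z(1-y))^q\right]dy.$$
The error is uniform in $z$. Indeed, replacing $u_x$ by $x^{-a}$ costs $O(\ln2h)$. Passing to the integral costs $O(1)$, because $x^{-a}$ is monotone and integrable at $0$, and the two powers in brackets are bounded and monotone in $y$.

The function $I_q$ is strictly increasing, and
$$I_q(1)=\frac{rJ(q+1-a)-1}{q+1-a}.$$
Thus $I_b(1)=0$, $I_b(1/2)<0$ and $I_{b'}(1)<0$. For large $h$ there are two cases:

- If $z\le1/2$, then $S_{b'}\le0$ and $S_b\le-\kappa h^{1-a}D^b$.
- If $z>1/2$, then $S_b\le AD^b\ln2h$. Since $D<2h$, also $S_{b'}\le-\kappa h^{1-a+b'-b}D^b$, and this exponent of $h$ is positive.

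So (5) holds for $h\ge h_0$, where $h_0$ does not depend on $t$ or $t_0$. For each $h<h_0$, the left side of (5) divided by $\mu_t$ tends to $(r-1)\sum_{x=1}^hu_x<0$ as $t_0\to\infty$, uniformly in $t$. A large $t_0$ therefore gives (5) for all $h$.

*An unfinished excursion.* If the path is at depth $x>0$ at time $T$, append $x$ steps up. These contribute at least $\mu_T\,r\sum_{j=1}^xu_j$, and $\mu_{T+x}\ge\mu_T$. So (4) for the extended path implies (4) for the original one. This proves (4).

Now sum (4) over the paths $k_t=m_{i,t}/\epsilon$. The scores in iteration $t$ add up to $rW_t^+-W_t^-\ge0$, so
$$L_T\le An\,T^{-b}.\tag{6}$$
If $L_{2T}>C(m^*)$, then Propositions 1 and 2, applied for $T\le t<2T$, give $L_T\ge\kappa T^{1-a}$. Together with (6), this forces $T^s\le An$. □

This proof uses (1) only through linear inequalities. That is useful when $h_t$ is fitted to a resample, since (1) may then fail in individual iterations.

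COROLLARY 4. *Let $w$ be as in (i), and assume only that the weighted error of $h_t$ has conditional expectation at most $1/2-\lambda$ given the past. For $0<\delta<1$, with probability at least $1-\delta$, we have $L_t\le C(m^*)$ for all $t\ge A(n/\delta^2)^{1/s}$.*

PROOF. Taking expectations in the sum of (4) gives $EL_T\le AnT^{-b}$. By (2), $L_t$ is a nonnegative supermartingale and $E\sum_{t\ge T}W_t\le EL_T/c$.

If $L_t>\delta C(m^*)/2$ for all $T\le t<2T$, then $\sum_{t\ge T}W_t\ge\kappa\delta T^{1-a}$ by Proposition 2. By Markov's inequality this has probability at most $An/(\delta T^s)$, which is at most $\delta/2$ for $T$ of the stated order. Once $L_t\le\delta C(m^*)/2$, the maximal inequality bounds the probability of later exceeding $C(m^*)$ by $\delta/2$. □

For example, suppose the learner fits its resample perfectly. With normalized weights $\pi_i$, its expected weighted error is at most $\sum_i\pi_i(1-\pi_i)^n\le1/e$, however rich the dictionary is. The corollary applies with $\lambda=1/2-1/e$, and for the Huberized loss the exponent $1/s$ is $\ln2$.

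### The critical regime

Here we use the power decay $w\mapsto w^p$, mentioned in [10], as a tool of analysis. On a finite sample, a run for $w$ is also a run for $w^p$ with a smaller $\lambda$, provided $p$ is close enough to $1$.

PROOF OF THE UPPER BOUND IN (ii). Fix $r'\in(r,e^{-\epsilon})$. Put $\delta=\ln(r'/r)/\ln(n/r)$ and $p=1-\delta$, with $n$ large enough that $p\ge1/2$. By Hölder's inequality, (1), and the subadditivity of $y^p$,
$$\sum_{\text{wrong}}w(m_{i,t})^p\le n^\delta(W_t^-)^p\le n^\delta r^p(W_t^+)^p\le r'\sum_{\text{right}}w(m_{i,t})^p.$$
The function $e^mw(m)^p$ is nondecreasing, and $\int_0^\infty w^p\le2$. Proposition 1, applied to $w^p$ and $r'$, therefore gives
$$\sum_tW_t^p\le\sum_t\sum_iw(m_{i,t})^p\le An.$$
If $L_T>C(m^*)$ and $T\ge3$, Proposition 2 gives $W_t\ge\kappa/(T\ln^\gamma T)$ for $t<T$. Hence $T^\delta\le An\ln^\gamma T$. This implies $\ln T\le A\ln n\,(\ln n+\ln\ln T)$, and so $\ln T=O(\ln^2n)$. □

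### Lighter tails

The next bound makes no assumption on the form of the tail. Its proof reduces, one at a time, the number of very low margins which the total loss can accommodate.

PROPOSITION 5. *Let $g=\lfloor2n\epsilon/c\rfloor+1$ and $K=2(g+1)^n$. Suppose $U\ge|m^*|+2\epsilon$ is a multiple of $\epsilon$ with*
$$nC(U)\le C(m^*),\qquad w(-KU)\ge2n\epsilon\,w(U)/c.$$
*Then $T(n)\le KU/\epsilon$.*

PROOF. Suppose a run has $L_t>C(m^*)$ for all $t\le KU/\epsilon$. For these $t$ we have $W_t\ge w(-KU)$. Put $\tilde C(m)=(C(m)-C(U))_+$ and $V_t=\sum_i\tilde C(m_{i,t})$. In one iteration $L_t-V_t$ changes by at most $n\epsilon w(U)\le cW_t/2$, so
$$V_{t+1}\le V_t-cW_t/2.\tag{7}$$
Let $T_j=((g+1)^{n-j}-1)\,2U/\epsilon$. We show by downward induction on $j$ that
$$V_{T_j}\le j\tilde C(-\epsilon T_j).\tag{8}$$

For $j=n$ this is an equality. Assume it for some $j\ge1$, and suppose it fails for $j-1$. Then $V_t>R:=(j-1)\tilde C(-\epsilon T_{j-1})$ for all $T_j\le t\le T_{j-1}$. Let $z_0$ be the largest multiple of $\epsilon$ not exceeding $m^*$. To each of these times we assign a multiple $z$ of $\epsilon$, as follows.

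- Suppose at least $j$ margins are at most $z_0$. Then $j\tilde C(z_0)\le V_t\le j\tilde C(-\epsilon T_j)$. Choose $z\in[-\epsilon T_j,z_0]$ with
$$j\tilde C(z)\le V_t<j\tilde C(z-\epsilon).$$
One of these margins must exceed $z-\epsilon$, so it lies in $[z,z_0]$.
- Otherwise the margins at most $z_0$ contribute at most $R$ to $V_t$. The others contribute at least $V_t-R>0$ and at most $n\tilde C(z_0+\epsilon)$. Choose $z\in[z_0+\epsilon,U-\epsilon]$ with
$$n\tilde C(z+\epsilon)<V_t-R\le n\tilde C(z).$$
Some margin then lies in $[z_0+\epsilon,z]$.

The two cases use disjoint values of $z$. In both, the monotonicity of $w$ on either side of $m^*$ shows that $W_t\ge w(z)$, and that $V_t$ lies in an interval determined by $z$ of length at most $n\epsilon w(z)$. By (7), each $z$ is assigned at most $g$ times.

There are at most $T_j+2U/\epsilon$ values of $z$. The number of times is $T_{j-1}-T_j+1=g(T_j+2U/\epsilon)+1$, which is too many. This proves (8).

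For $j=0$, (8) says that all margins are at least $U$ at time $T_0\le KU/\epsilon$. Then $L_{T_0}\le nC(U)\le C(m^*)$, a contradiction. □

PROOF OF THE UPPER BOUNDS IN (iii) AND (iv). We have $\ln K=O(n\ln n)$ for $n\ge2$, and both $C(U)$ and $w(U)$ are at most $e^{-U}$. In (iii), Proposition 5 therefore applies with some $U=O(n\ln n)$.

In (iv), fix $n$. There are arbitrarily large $x$ with $w(-x)\ge e^{-x/(2K)}$. Let $U$ be the largest multiple of $\epsilon$ not exceeding $x/K$. Then $w(-KU)\ge w(-x)\ge e^{-(U+\epsilon)/2}$, and the proposition applies once $x$ is large. □

### The lower bounds

An observation has *type* $h$ if it is misclassified in iterations $0,\dots,h-1$ and in no others. Its margin at time $t$ is $-\epsilon\min(t,2h-t)$. We use two simple facts.

- A run containing type $H$ shows that $T(n)>H$, provided $-\epsilon H<m^*$.
- If $N$ observations satisfy (1) for all $t\ge t_1$, where $t_1$ is a constant, then adding $O(N)$ observations of type $0$ gives a run. This holds because $w$ is bounded above and away from zero on $[-\epsilon t_1,\epsilon t_1]$. We call this *padding*.

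PROOF OF THE LOWER BOUND IN (i). Normalize $w$ as before, and put $\delta=(1-a)\min(1,s)/3$. For a constant $M\ge2$ and a large integer $H$, let
$$G(h)=M(H/h)^s\left[1+h^{-\delta}-\tfrac12(h/H)^\delta\right],\qquad1\le h\le H.$$
This function is strictly decreasing, and $G(H)\ge1$. For integers $1\le i\le G(1)$, put $h_i=H$ if $i\le G(H)$, and $h_i=G^{-1}(i)$ otherwise. Give observation $i$ the type $\lceil h_i\rceil$. No errors occur for $t\ge H$.

Fix a large $t<H$. Put $g=M(H/t)^s$ and $\xi=\max(t^{-1/2},1/g)\le1$. The implied constants below do not depend on $M$ or $H$. On $[t/2,t]$ we have $G=O(g)$ and $|G'|=O(g/t)$. At most $G(t)$ observations are misclassified, so
$$W_t^-\le G(t)\,t^{-a}(1+O(1/t)).$$

Each observation with $(1+\xi)t/2\le h_i\le t$ is classified correctly and has weight $(2h_i-t)^{-a}(1+O(t^{-1/2}))$. On this range $(2G^{-1}(i)-t)^{-a}$ is monotone in $i$. Its sum over integers is therefore at least its integral minus its maximum, and the maximum is $(\xi t)^{-a}\le gt^{-a}\xi^{1-a}$. Extending the integral down to $h=t/2$ adds $O(gt^{-a}\xi^{1-a})$. Thus
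$$W_t^+\ge\int_{t/2}^t-G'(h)\,(2h-t)^{-a}\,dh-O(gt^{-a}\xi^{1-a}).$$

The substitution $h=t/(2-y)$ gives
$$\int_{t/2}^t\sigma h^{-\sigma-1}(2h-t)^{-a}\,dh=J(\sigma)\,t^{-\sigma-a}.$$
We apply this to the three powers of $h$ in $G$. The term with $\sigma=s$ cancels by (3), leaving
$$\begin{aligned}\frac{rW_t^+-W_t^-}{gt^{-a}}\ge{}&(rJ(s+\delta)-1)\,t^{-\delta}+\tfrac12(1-rJ(s-\delta))\,(t/H)^\delta\\&-At^{-(1-a)/2}-AM^{-(1-a)}(t/H)^{s(1-a)}.\end{aligned}$$
The first two terms are positive. The first outweighs the third once $t$ exceeds a constant, and the second outweighs the fourth if $M$ is a large constant.

Padding now gives a run on $O(H^s)$ observations which contains type $H$. Hence $T(n)\ge\kappa n^{1/s}$ for large $n$. □

PROOF OF THE LOWER BOUNDS IN (ii) AND (iii). Write $v(x)=w(-\epsilon x)$, and take $a=1$ in (ii). In both cases there is $\kappa_0\in(0,1]$ with
$$v(x)\ge\kappa_0\left(\frac{1+t}{1+x}\right)^av(t),\qquad0\le x\le t.\tag{9}$$

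Let $2^{j_0}=k_{j_0}\ge\dots\ge k_{j_1}\ge2$ be powers of two, and put $d_j=2^j/k_j$. For each $j$, include one observation for each type in $[2^j,2^{j+1})$ which is divisible by $d_j$. There are $k_j$ of these. Put $N_j=\sum_{l\ge j}k_l$.

Let $2^j\le t<2^{j+1}$ with $j_0<j\le j_1$. Then $W_t^-\le N_jv(t)$. Since $d_{j-1}$ divides $d_j$, every multiple of $d_j$ in $[t/2,t]$ occurs as a type. There are at least $k_j/2$ such types, and all are classified correctly at time $t$. The $i$-th smallest of them, $h$, has $1+(2h-t)\le2id_j$. By (9), condition (1) holds at time $t$ if
$$N_j\le r\kappa_0\sum_{i=1}^{k_j/2}\left(\frac{k_j}{2i}\right)^a.\tag{10}$$
No errors occur for $t\ge2^{j_1+1}$. It remains to choose the $k_j$ and to secure (1) for $t<2^{j_0+1}$. For the latter we add only types at most $2^{j_0}$, which cannot spoil (1) at later times.

*Case (ii).* Take $j_0=2q$ with $q$ large. Let $k_j$ take each of the values $2^{2q},2^{2q-1},\dots,2^{q+1}$ for $\lfloor r\kappa_0q/6\rfloor$ consecutive indices. Then $N_j\le r\kappa_0qk_j/3$, while the right side of (10) is at least $r\kappa_0qk_j(\ln2)/2$. So (10) holds, and $j_1\ge\kappa q^2$.

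For $j=j_0,j_0-1,\dots,0$ in turn, add observations of type $2^j$, taking $\lceil1/(r\kappa_0)\rceil$ for each observation already present. By (9), this secures (1) for $2^j\le t<2^{j+1}$. Pad for $t=0$. The result is a run with $\ln n=O(q)$ which contains type $2^{j_1}$. Since $T$ is nondecreasing, $\ln T(n)\ge\kappa\ln^2n$ for large $n$.

*Case (iii).* Let $k=2^{j_0}$ be large, and take $k_j=k$ for $\lfloor r\kappa_02^{-a}k^{a-1}\rfloor$ consecutive indices. The term $i=1$ gives (10). We have $j_1\ge\kappa k^{a-1}$, and $N=N_{j_0}$ satisfies $k\le N\le k^a$.

For each integer $h$ with $h_0\le h\le k$, add $\lceil A_0Nh^{-a}\rceil$ observations of type $h$. Given $A_0$, choose the constant $h_0$ so that at most $2N$ are added in total. For $2h_0\le t<2k$ we then have $W_t^-\le3Nv(t)=O(Nt^{-a})$. The observations of type $\lceil t/2\rceil$ give $W_t^+\ge A_0Nt^{-a}\min(v(0),v(1))$. So (1) holds if $A_0$ is a large constant. After padding, $n=O(k^a)$, and therefore $\ln T(n)\ge\kappa n^{1-1/a}$. □

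The remaining claim is a fixed-step version of the obstruction found by Duffy and Helmbold [3], in which the weak learner abandons part of the sample.

PROOF OF THE SECOND CLAIM IN (iv). Since $w$ is bounded, the limit superior is now negative. Choose an integer $q\ge1$ with $w(-x)\le Ae^{-x/(2q+1)}$ for all $x\ge0$.

Take a group of $2q+1$ observations, and classify them correctly until their common margin exceeds $m^*+2\epsilon$. After that, misclassify in each iteration the $q$ with the largest margins. By induction the margins stay within $2\epsilon$ of each other, while their mean rises by $\epsilon/(2q+1)$ per iteration. They therefore stay above $m^*$, where $w$ decreases. So the weighted error within the group is at most $q/(2q+1)$, and the group's weight is at least $\kappa e^{-\epsilon t/(2q+1)}$.

Combine $N$ copies of the group with one observation which is always misclassified. The weighted error is at most $q/(2q+1)+A/N$ at all times. If $\lambda<1/(4q+2)$ and $N$ is large, this is a run in which one margin tends to $-\infty$. □

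### A bounded loss with polynomially many iterations

Theorem 3 might suggest that bounded losses always need superpolynomial time. This is not so, because a long flat stretch of $w$ is effective even when its height is very small.

THEOREM 6. *(a) Let $0<\theta<\min(1/2,w(m^*))$ and $D\ge1$, and suppose $w(m)=\theta$ for all $m\le m^*-D$. Then*
$$T(n)\le An^2\left(D+\ln\tfrac1\theta\right)\ln\tfrac1\theta,$$
*where $A$ depends only on $\lambda,\epsilon,m^*$.*

*(b) For each $w_0$ and $m^*$ there is a redescending $w$, independent of $n,\lambda,\epsilon$, whose loss is bounded and for which $T(n)=O(n^5)$.*

Part (a) keeps the order $n^2$ of [10] while lowering the weight of gross outliers from $w(m^*)$ to $\theta$. The cost is polylogarithmic in $1/\theta$, whereas Propositions 1 and 2 alone would give a factor $1/\theta$.

PROOF. We first prove a general statement, with $A$ depending only on $\lambda,\epsilon,m^*$. If $0<\theta<\min(1/2,w(m^*))$ and the interval $\{w>\theta\}$ has length at most $\ell$, where $\ell\ge1$, then every run has
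$$W_t<\theta\quad\text{for some }t\le An^2\ell\ln(1/\theta).\tag{11}$$

Let $f=(w-\theta)_+$ and $B=\int f\le\ell w(m^*)$. Split $L_t=P_t+Q_t$, where
$$P_t=\sum_i\int_{m_{i,t}}^\infty f,\qquad Q_t=\sum_i\int_{m_{i,t}}^\infty\min(w,\theta).$$
Let $\rho(y)$ be the distance from $y$ to the nearest integer multiple of $B$. Since $f$ is unimodal, $\int_m^\infty f$ is within $\ell f(m)$ of either $0$ or $B$. So whenever $W_t\ge\theta$,
$$\rho_t:=\rho(P_t)\le\ell\sum_if(m_{i,t})\le\ell(W_t-\theta).$$

We now change scale, as is customary with Łojasiewicz-type inequalities. Put
$$\Delta=\frac{2\ell\theta(c+n\epsilon)}{c},\qquad\varphi(y)=\int_0^y\min\left(1,\frac{\Delta}{\rho(u)}\right)du.$$
We claim that $\Psi_t=Q_t+\varphi(P_t)\ge0$ falls by at least $c\theta$ in each iteration with $W_t\ge\theta$.

Let $d=c\theta+Q_{t+1}-Q_t$. Then $d\le\theta(c+n\epsilon)=c\Delta/(2\ell)$, and Proposition 1 gives
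$$P_t-P_{t+1}\ge d+c\rho_t/\ell.$$
We need $\varphi(P_t)-\varphi(P_{t+1})\ge d$. If $d\le0$, this holds because $\varphi$ is nondecreasing and 1-Lipschitz. If $d>0$, then $\rho\le2\rho_t+d$ on the interval of length $d+c\rho_t/\ell$ ending at $P_t$. Hence
$$\varphi(P_t)-\varphi(P_{t+1})\ge\left(d+\frac{c\rho_t}{\ell}\right)\min\left(1,\frac{\Delta}{2\rho_t+d}\right)\ge d,$$
where we used $\Delta\ge d$ and $c\Delta/\ell\ge2d$. This proves the claim.

Since $w(m)\le e^{-m}$, we have $Q_0\le n\theta(1+\ln(1/\theta))$. Also
$$\varphi(P_0)\le\varphi(nB)\le2n\Delta\left(1+\ln\max(1,B/\Delta)\right),\qquad B/\Delta\le w(m^*)/\theta.$$
So $\Psi_0/(c\theta)\le An^2\ell\ln(1/\theta)$, which gives (11).

For (a), take $\ell=D+|m^*|+\ln(1/\theta)$. By Proposition 2, $W_t<\theta$ implies $L_t\le C(m^*)$.

For (b), let $x_0=2$, $x_{k+1}=x_k^4$ and $\theta_k=w_0(m^*)/x_{k+1}^2$. Set
$$w(m^*-x)=\theta_k\quad\text{for }x_k+1\le x\le x_{k+1},$$
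and interpolate linearly in the gaps. The loss is bounded because $\sum_k\theta_k(x_{k+1}+1)<\infty$.

Given a large $n$, take the first $k$ with $x_k\ge n^{0.7}$, so that $x_k\le n^{2.8}$. Apply (11) with $\theta=\theta_k$ and $\ell=O(x_k)$. We obtain a time
$$t\le An^2x_k\ln x_k=O(n^5)$$
with $W_t<\theta_k$. Since $n^2\le x_k^{20/7}$, we also have $t=o(x_{k+1})$. Therefore $w(\min(m^*,-\epsilon t))\ge\theta_k$, and Proposition 2 gives $L_t\le C(m^*)$. □

## 5. DISCUSSION

The conclusion of Rosset's theorem does not require a convex loss, or even an unbounded one. Under a power-law decay of the weights, the number of iterations passes from polynomial to quasi-polynomial to at least stretched-exponential as the power crosses $1$. Our upper bounds for bounded losses all use the finiteness of the sample in an essential way.

Earlier analyses give guarantees of a different kind. For convex losses, Telgarsky [12] obtains a geometric rate under weak learnability, with constants for the logistic loss that are exponential in $n$, and in [13] he gives polynomial bounds for Lipschitz losses. For non-convex losses, BrownBoost [4] uses a potential that changes over time, and Li and Bradic [6] study robustness and consistency using local curvature. Nock and Mansour [9] handle almost arbitrary losses with a different algorithm, and their iteration bound assumes a regularity condition on the weights along the run. Theorems 3 and 6 concern a fixed loss and assume only (1) about the run.

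Our results describe training under weak learnability, and they do not by themselves imply tolerance to label noise. The lower bounds use weak learners which satisfy (1) but need not minimize the error over a fixed dictionary. Several questions remain open:

- What is the exact order of $\ln T(n)$ in Theorem 3(iii)?
- What is the smallest exponent that a bounded loss can attain in Theorem 6(b)?
- How do the three regimes change when the step is chosen by line search?
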